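\documentclass[12pt]{article}

\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}

\newenvironment{proof}{\begin{trivlist}\item[]{\it Proof.\ }}{\mbox{}\hfill$\Box$\end{trivlist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\Not}{{\sf not}\,}
\newcommand{\Ans}{\mathrm{Ans}}

\title{\Large A Short Proof that Computed Answers Can Be Recycled\\ in Goal Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A goal rewrite system answers queries to a logic program by unfolding them and checking for loops. Lin and You showed that, for finite propositional normal programs, such a system stays sound and complete for partial stable models through any number of rounds in which earlier answers are reused. Their argument builds on the correctness of the system without reuse and on a lemma about rotating loops. We give a short proof from the definitions that needs neither. It rests on one invariant: every answer is a self-supporting set of literals, and every self-supporting set containing the query includes an answer. It follows that reuse never changes the inclusion-minimal answers. An example shows that other answers can be lost, so the rotation lemma, as stated in the 2004 preprint, does not hold.
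\end{abstract}

\section{Introduction}

Suppose that a top-down procedure for logic programs with negation has finished with a query $p$, and that $p$ later turns up as a subgoal of another query. May the stored answers take the place of a new derivation? The difficulty is that the procedure checks for loops. What happens to a subgoal depends on its ancestors, and the stored answers were found when $p$ had none.

Lin and You \cite{recycle} gave a positive answer for the goal rewrite systems they had introduced in \cite{linyou02}. For a finite propositional normal program, any number of rounds of such {\em recycling} leaves the system sound and complete for the partial stable model semantics. In this paper we give a short and self-contained proof of their theorem (Theorem~\ref{main} below, Theorem~4.7 in \cite{recycle}).\footnote{Numbered references to \cite{recycle}, and our comments on its proofs, concern the arXiv version. We have not checked them against the journal version.}

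The original proof has two layers. It imports the confluence, termination, soundness and completeness of the system without recycling. It then compares each system with the next, turning the derivations of one into derivations of the other by rotating their loops. This comparison is delicate, and Example~\ref{lost} shows that its central claim is too strong.

We avoid the comparison by strengthening the induction hypothesis. It is of little use to know that a stored answer lies in some model, since different answers may lie in different models. We show instead that each answer is {\em self-supporting}: it contains a reason for each of its own members. These reasons remain valid in any larger set, so it no longer matters where the answer is reused. Soundness then follows by looking at one extremal node of a derivation tree, and completeness by growing a tree inside a given model. The system without recycling is just the case in which nothing has been stored.

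The semantic ideas are not new. Our condition on atoms is the well-supportedness of Fages \cite{fages}. Self-supporting sets are a form of Dung's admissible sets of hypotheses \cite{dung}, and Lemma~\ref{semantic} is a version of the known link between admissibility and partial stable models \cite{dung,youyuan}; we include its proof. Closely related are the justifications of Denecker and De Schreye \cite{denecker}, whose tree and graph forms are compared in \cite{games}. Top-down derivations for partial stable models were given by Pereira, Apar\'{\i}cio and Alferes \cite{pereira}, and the reuse of abductive solutions under the well-founded semantics is studied in \cite{tabdual}. The derivation trees we use come from \cite{recycle}. Our contribution is the use of self-support as the invariant of recycling, and the short argument that it is maintained.

Section~\ref{semantics} introduces self-supporting sets, and Section~\ref{rewriting} recalls goal rewriting. Section~\ref{recycling} adds computed rules and proves the theorem. Section~\ref{remarks} closes with some remarks.

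\section{Semantics of Normal Programs}
\label{semantics}

Throughout, $P$ is a fixed finite set of propositional rules
$$a \leftarrow b_1,\ldots,b_m,\Not c_1,\ldots,\Not c_n.$$
We read the body as the list of literals $b_1,\ldots,b_m,\neg c_1,\ldots,\neg c_n$. The complement of a literal $l$ is written $\overline{l}$. A set of literals is {\em consistent} if it contains no complementary pair. For a set $S$ of atoms, $\neg S=\{\neg a \mid a\in S\}$.

Let $\Gamma(S)$ be the set of atoms derivable by the rules of $P$ when the literals in $\neg S$ are taken as given, and let $F_P(S)$ be the set of all other atoms. The operator $F_P$ reverses inclusions, so $F_P^2$ preserves them. As in \cite{recycle}, we use the fixpoint definition \cite{youyuan} of the semantics of \cite{prz}: a {\em partial stable model} is a set
$$\Gamma(S)\cup\neg S \qquad\mbox{with}\qquad F_P^2(S)=S\subseteq F_P(S).$$

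Let $B_1,\ldots,B_n$ be the bodies of the rules with head $a$. The {\em supports} of $a$ are $B_1,\ldots,B_n$. The {\em supports} of $\neg a$ are the lists $\overline{l_1},\ldots,\overline{l_n}$ with $l_j\in B_j$ for each $j$. A list may be empty or have repeated entries.

\begin{definition}
Let $C$ be a set of literals. The literals {\em justified in $C$} are collected in stages. A literal $l\in C$ is collected as soon as it has a support $B\subseteq C$ such that either $l$ is negative, or all atoms in $B$ were collected at earlier stages. The set $C$ is {\em self-supporting} if it is consistent and all its members are justified in $C$.
\end{definition}

Clearly, a literal justified in $D$ is justified in every $C\supseteq D$.

\begin{lemma}
\label{semantic}
Every partial stable model is self-supporting, and every self-supporting set is included in a partial stable model.
\end{lemma}

\begin{proof}
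Let $M=\Gamma(S)\cup\neg S$ be a partial stable model. It is consistent because $S\subseteq F_P(S)$, and its atoms are justified by induction on their derivations. If $a\in S=F_P^2(S)$, then $a\notin\Gamma(F_P(S))$. So each body for $a$ contains an atom $b\notin\Gamma(F_P(S))$, that is, $b\in S$, or a literal $\neg c$ with $c\notin F_P(S)$, that is, $c\in\Gamma(S)$. In both cases the complement of that literal is in $M$. Hence $\neg a$ has a support in $M$.

Now let $C=A\cup\neg S$ be self-supporting, where $A$ and $S$ are sets of atoms. Induction on the stages gives $A\subseteq\Gamma(S)$. We claim that
$$S\subseteq F_P(U)\quad\mbox{for every set $U$ of atoms disjoint from $A$.}$$
Otherwise, take $a\in S\cap\Gamma(U)$ with a shortest derivation. Since $\neg a$ has a support in $C$, the body of the last rule used contains a literal whose complement is in $C$. That literal is either an atom of $S$ with a shorter derivation, or some $\neg c$ with $c\in A\cap U$. Both are impossible.

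The claim applies to $U=S$, by consistency, and to $U=F_P(S)$, since $A\subseteq\Gamma(S)$. Thus $S\subseteq F_P(S)$ and $S\subseteq F_P^2(S)$. The sets $F_P^{2k}(S)$ therefore increase with $k$. As $P$ is finite, they reach a fixpoint $S^*=F_P^{2k}(S)$ of $F_P^2$, and
$$S^*\subseteq F_P^{2k}(F_P(S))=F_P(S^*).$$
So $\Gamma(S^*)\cup\neg S^*$ is a partial stable model, and it includes $C$.
\end{proof}

\section{Goal Rewriting}
\label{rewriting}

We recall the systems of \cite{linyou02,recycle}. A {\em goal} is built with $\wedge$ and $\vee$ from literals, the constant $F$, and constants $T(C)$, where $C$ is a consistent set of literals called a {\em context}.

Each occurrence of a literal $l$ carries its {\em rewrite chain} $g_1\prec\cdots\prec g_n=l$. Here $g_1$ is the query, and each $g_{j+1}$ was produced by rewriting $g_j$. We write $G=\{g_1,\ldots,g_n\}$. The occurrence is a {\em loop literal} if $g_k\in\{l,\overline{l}\}$ for some $k<n$.

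\vspace{.1in}
\noindent
{\bf Program Rules:} These apply to non-loop literals. If $B_1,\ldots,B_m$ are the bodies for $a$, then
$$a\rightarrow\bigvee_{j=1}^{m}\ \bigwedge_{x\in B_j}x,
\qquad\qquad
\neg a\rightarrow\bigwedge_{j=1}^{m}\ \bigvee_{x\in B_j}\overline{x}.$$
An empty disjunction stands for $F$, and an empty conjunction for $T(G)$.

\vspace{.1in}
\noindent
{\bf Loop Rules:} These apply to loop literals.
\begin{itemize}
\item[LR1.] $l\rightarrow F$ if $g_k=\overline{l}$ (an {\em odd} loop), or if $g_k=l$ and $g_k,\ldots,g_{n-1}$ are all atoms (a {\em positive} loop).
\item[LR2.] $l\rightarrow T(G)$ if $g_k=l$ and one of $g_k,\ldots,g_{n-1}$ is negative (a {\em negative} or {\em even} loop).
\end{itemize}

\noindent
{\bf Simplification Rules:} SR1, SR2 and SR5 are also used in mirror image.
\begin{itemize}
\item[SR1.] $F\vee\Phi\rightarrow\Phi$
\item[SR2.] $F\wedge\Phi\rightarrow F$
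\item[SR3.] $T(C)\wedge T(D)\rightarrow T(C\cup D)$ if $C\cup D$ is consistent
\item[SR4.] $T(C)\wedge T(D)\rightarrow F$ if $C\cup D$ is inconsistent
\item[SR5.] $\Phi_1\wedge(\Phi_2\vee\Phi_3)\rightarrow(\Phi_1\wedge\Phi_2)\vee(\Phi_1\wedge\Phi_3)$
\end{itemize}

A chain is never continued past a loop literal, so $g_1,\ldots,g_{n-1}$ involve distinct atoms. Hence the index $k$ above is unique, and chains have bounded length.

A {\em normal form} of $g$ is a goal that is reachable from $g$ and admits no further step. It has the shape $T(C_1)\vee\cdots\vee T(C_s)$, where $s=0$ stands for $F$, since some rule applies to a goal of any other shape. We call the contexts $C_j$ {\em answers} for $g$.

\section{Goal Rewriting with Computed Rules}
\label{recycling}

To recycle an answer for $p$ is to replace a later occurrence of $p$ by that answer, merged with the chain of the occurrence. Example~4.2 of \cite{recycle} shows that this can create answers. We begin with an example showing that it can also remove them.

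\begin{example}
\label{lost}
{\rm
Consider the program
$$g\leftarrow p,\Not q.\qquad q\leftarrow\Not p.\qquad p\leftarrow.\qquad p\leftarrow r.\qquad r\leftarrow g.$$
The query $g$ rewrites to $p\wedge\neg q$, and $\neg q$ rewrites to a second occurrence of $p$. Each occurrence can be proved by the fact $p\leftarrow$. The other rule for $p$ leads back to $g$. At the first occurrence it gives the positive loop $g\prec p\prec r\prec g$, which fails. At the second it gives the even loop $g\prec\neg q\prec p\prec r\prec g$, which succeeds. Hence
$$g\rightarrow^* T(\{g,p,\neg q\})\vee T(\{g,p,\neg q,r\}).$$
When $p$ is itself the query, the rule $p\leftarrow r$ runs into the positive loop $p\prec r\prec g\prec p$, so $p\rightarrow^* T(\{p\})$. Recycling this answer at both occurrences gives only
$$g\rightarrow^* T(\{g,p,\neg q\}).$$

Completeness is argued in \cite{recycle} by claiming that every answer survives a round of recycling, and we see that this is not so. The example also contradicts the loop rotation lemma (Lemma~4.6 there), according to which $p$, being on the successful loop, should have the answer $\{g,p,\neg q,r\}$. The theorem is unharmed, because the lost answer includes one that remains. \hfill$\Box$
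}
\end{example}

\subsection{Computed rules and derivation trees}

If $p$ has the normal form $T(D_1)\vee\cdots\vee T(D_s)$ in some system, with $s\ge 0$, then
$$p\rightarrow T(D_1)\vee\cdots\vee T(D_s)$$
is a {\em computed rule} for $p$ in that system. It is used as follows.

\vspace{.1in}
\noindent
{\bf Recycling Rule:} At a non-loop occurrence of $p$ whose chain has the set of literals $G$,
\begin{itemize}
\item[RC.] $p\rightarrow\bigvee\{\,T(G\cup D_j)\mid G\cup D_j\mbox{ is consistent}\,\}$.
\end{itemize}

Let $R^0$ be the system of Section~\ref{rewriting}. The system $R^{i+1}$ is obtained from $R^i$ by choosing any set of literals and replacing their current rules, whether program rules or computed rules, by rules computed in $R^i$. The loop and simplification rules are kept.

\begin{definition}
$R^i$ is {\em sound} if, for every literal $g$ and every answer $C$ for $g$ in $R^i$, there is a partial stable model $M$ with $g\in C\subseteq M$. It is {\em complete} if, for every partial stable model $M$ and every $g\in M$, there is an answer $C$ for $g$ in $R^i$ with $g\in C\subseteq M$.
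\end{definition}

As in \cite{recycle}, it is convenient to read answers off trees.

\begin{definition}
A {\em d-tree} for $g$ in $R^i$ is a finite tree labelled by literals, with $g$ at the root, in which the path to each node is taken as its rewrite chain. Every node must be of one of three kinds:
\begin{itemize}
\item a {\em loop leaf}: a loop literal to which LR2 applies;
\item a {\em recycled leaf}: a non-loop literal that has a computed rule, with one context of that rule attached to it;
\item an {\em expanded node}: a non-loop literal that has no computed rule, whose children are labelled by the entries of one of its supports.
\end{itemize}
The {\em context} of the tree consists of all labels and all members of attached contexts. The tree is {\em successful} if this set is consistent.
\end{definition}

\begin{lemma}
\label{trees}
In each $R^i$, every literal $g$ has a normal form. The contexts in any normal form of $g$ are exactly the contexts of the successful d-trees for $g$.
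\end{lemma}

\begin{proof}
To reach a normal form, rewrite literals until none is left, which happens because chains have bounded length. Then remove the conjunctions, innermost first, by SR2--SR5, and finish with SR1.

Assign to each goal a family of contexts by
$$\Ans(F)=\emptyset,\qquad \Ans(T(C))=\{C\},\qquad \Ans(\Phi\vee\Psi)=\Ans(\Phi)\cup\Ans(\Psi),$$
$$\Ans(\Phi\wedge\Psi)=\{C\cup D\mid C\in\Ans(\Phi),\ D\in\Ans(\Psi),\ C\cup D\mbox{ consistent}\}.$$
Exactly one rule $l\rightarrow\Phi$ applies to any given occurrence of a literal $l$, and we put $\Ans(l)=\Ans(\Phi)$. The recursion ends, again because chains have bounded length. Rewriting a literal preserves $\Ans$ by definition, and SR1--SR5 preserve it by the displayed equations. So every normal form of $g$ lists exactly the members of $\Ans(g)$.

Unwinding the recursion, we obtain a member of $\Ans(g)$ by following one side of each disjunction and both sides of each conjunction, never reaching $F$, and taking the union of the contexts reached, provided it is consistent. These choices select a support at each expanded node and a stored context at each recycled leaf; that is, they select a d-tree. Each leaf contributes its chain and its attached context, if any, so the union is the context of that tree.
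\end{proof}

The shortcut $T(C)\wedge l\rightarrow F$ for $\overline{l}\in C$, offered in \cite{recycle} as an implementation of SR4, is also covered, because every member of $\Ans(l)$ contains $l$.

\subsection{Soundness and completeness}

\begin{theorem}
\label{main}
Let $P$ be a finite propositional normal program. For every $i\ge 0$, the system $R^i$ is sound and complete. More precisely, for every literal $g$:
\begin{itemize}
\item[{\rm (S)}] every answer for $g$ in $R^i$ is a self-supporting set containing $g$;
\item[{\rm (C)}] every self-supporting set containing $g$ includes an answer for $g$ in $R^i$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{semantic}, (S) and (C) imply soundness and completeness. We prove them by induction on $i$, using Lemma~\ref{trees} to identify answers with the contexts of successful d-trees. A computed rule of $R^i$ lists all the answers for its literal in some $R^j$ with $j<i$, so we may assume (S) and (C) for that list. For $i=0$ there are no computed rules and nothing is assumed.

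\vspace{.1in}
\noindent
{\em Proof of (S).} Let $C$ be the context of a successful d-tree for $g$. It is consistent and contains $g$. By hypothesis, each attached context is a self-supporting subset of $C$ that contains the label of its leaf. So its members, including that label, are justified in $C$.

It remains to justify the other labels. Call a node {\em bad} if its label is not justified in $C$, and suppose that there is a bad node. Let $w(v)$ be the number of proper ancestors of $v$ with a negative label. Among the bad nodes with least $w$, choose a deepest one, $v$.

We have seen that $v$ is not a recycled leaf. If it were a loop leaf, its ancestor $u$ with the same label would be bad, and the negative literal required by LR2 would give $w(u)<w(v)$. So $v$ is expanded, and its children form a support included in $C$. Since $v$ is bad, its label must be an atom and one of its children must be bad. That child has the same $w$ and is deeper, a contradiction.

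\vspace{.1in}
\noindent
{\em Proof of (C).} Let $M$ be self-supporting, with $g\in M$. For each $l\in M$, fix a support $B_l\subseteq M$ by which $l$ is first justified in $M$. Grow a tree from $g$, stopping at loop literals. At a non-loop literal $l\in M$ that has a computed rule, attach a context $D\subseteq M$ from that rule; one exists by hypothesis. At any other non-loop literal $l$, take the entries of $B_l$ as children.

The tree is finite, and all its labels and attached contexts lie within $M$. It has no odd loop, because $M$ is consistent. It has no positive loop, because the stages strictly decrease along a path of atoms. So LR2 applies at every loop literal, and we have a successful d-tree whose context is included in $M$.
\end{proof}

The theorem also identifies a part of the answers that recycling cannot change.

\begin{corollary}
\label{minimal}
For every $i\ge 0$, the inclusion-minimal answers for $g$ in $R^i$ are the inclusion-minimal self-supporting sets containing $g$. In particular, they do not depend on what has been recycled.
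\end{corollary}

\begin{proof}
By (S), the first family of sets, the answers, is part of the second, the self-supporting sets containing $g$. By (C), each member of the second includes a member of the first. Two such families have the same minimal members.
\end{proof}

\section{Concluding remarks}
\label{remarks}

We have proved the recycling theorem of Lin and You, together with its base case, by one induction. The proof uses nothing about a stored list of answers except (S) and (C). Both properties survive the deletion of non-minimal answers, so an implementation may prune its computed rules in this way without affecting soundness, completeness or the minimal answers to later queries.

Like the theorem it reproves, our result concerns finite propositional programs and goal rewriting without abducibles. We have not treated the extension to abducibles described in Section~5 of \cite{recycle}. A natural next step is to carry the invariant over to that setting, with abducible literals counted as needing no support.

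\end{document}
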